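# Doubly Stochastic Weights in Nadaraya-Watson Regression Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted Nadaraya-Watson estimator has nonnegative weights, but its fitted values need not average to the sample mean. We find the cost of requiring both properties, that is, of a doubly stochastic smoothing matrix. Errors are uncorrelated given the design and have bounded variance. The risk is the maximal mean squared error at a design point, under bounds on slope and curvature, averaged over the design. For every design in a ball of $\mathbb R^d$, some doubly stochastic smoother attains the rate $n^{-4/(d+4)}$. For regular designs on a convex body, with continuous positive density and variance, we obtain the exact minimax constant as the value of a variational problem of Monge-Ampère type. It always exceeds the local linear constant, and it stays positive when the regression function is known to be affine. In the affine case, with uniform design and constant variance, the constant has a closed form that depends on the body only through its volume. The rescaled bias vectors of an optimal smoother then converge to a Student law with $d+4$ degrees of freedom.

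*Key words and phrases:* affine surface area; doubly stochastic matrix; local linear smoothers; minimax efficiency; Nadaraya-Watson estimator; optimal transport.

*AMS 2020 subject classification.* Primary 62G08, 62C20; secondary 49Q22, 15B51.

## 1 Introduction

A linear smoother with probability weights respects the range of the responses. Applied to the indicators $I(Y_j\le y)$, it returns a distribution function. The weighted Nadaraya-Watson method of Hall and Presnell (1999) and Hall, Wolff and Yao (1999) chooses such weights so that they also reproduce linear functions. Cai (2001) showed that, at interior points, the resulting regression estimator has the bias, variance and minimax efficiency of local linear fitting. In this sense nonnegativity is free.

Conditional distributions also obey the law of total probability. The sample version of this law says that the estimates $\widehat F(\cdot\,|\,X_i)$, averaged over $i$, give the empirical distribution of the responses. For a fitted Markov transition it expresses stationarity, and for regression it says that the residuals sum to zero. It holds for all responses exactly when the columns of the smoothing matrix sum to one. We ask whether this property is also free and, if it is not, what it costs.

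Doubly stochastic smoothers are in use, mostly through the scaling of Sinkhorn (1964). Milanfar (2013) advocated them as filters, citing the admissibility theorem of Cohen (1966). Marshall and Coifman (2019) and Wormell and Reich (2021) studied their diffusion limits. The closest analytic work is that of Zhang, Mordant, Matsumoto and Schiebinger (2023) and Garriz-Molina, González-Sanz and Mordant (2024), on couplings that minimize a linear transport cost plus a quadratic penalty. Squared bias is instead a barycentric cost, of the kind studied without a penalty by Gozlan and Juillet (2020). Exact constants for unconstrained linear smoothers are due to Sacks and Ylvisaker (1978), Fan (1993) and Fan, Gasser, Gijbels, Brockmann and Engel (1997). The standard distribution-free rates for local averages concern Lipschitz functions; see Györfi, Kohler, Krzyżak and Walk (2002). We know of no earlier minimax result for doubly stochastic smoothers.

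We show that the second-order rate survives on every bounded design, boundary points included. On regular designs the constant never survives. Moreover, the two constraints together force the nonparametric rate even for an affine regression function, which neither does alone.

Section 2 defines the estimator and its risk. Section 3 states the results and compares them with local linear fitting. The proofs are collected in the Appendix.

## 2 Doubly Stochastic Estimation

Let $Y_i=m(X_i)+\varepsilon_i$, $1\le i\le n$, with $X_i\in\mathbb R^d$. We condition on the design throughout. Given the design, the errors are centered and uncorrelated, with variances $\sigma^2(X_i)$. The covariates may thus be a time series, but lagged responses are not covered.

For a matrix $P=(p_{ij})$ put $\widehat m(X_i)=\sum_jp_{ij}Y_j$ and
$$b_i=\sum_jp_{ij}(X_j-X_i),\qquad s_i=\sum_j|p_{ij}|\,|X_j-X_i|^2 .$$
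Let $\mathcal L_n$ be the set of matrices with unit row sums, $\mathcal S_n$ its nonnegative members, and $\mathcal D_n$ the members of $\mathcal S_n$ with unit column sums.

The weighted Nadaraya-Watson method imposes the moment condition $b_i=0$. For $P\in\mathcal D_n$, expanding the squares gives
$$\sum_is_i=-2\sum_iX_i\cdot b_i. \tag{2.1}$$
Hence, for distinct design points, only the identity matrix satisfies the moment condition in every row. The slope of $m$ must therefore enter the bias.

Fix $M_1>0$ and $M_2\ge0$. Let $\mathcal C(x)$ consist of the functions $m(y)=m(x)+v\cdot(y-x)+r(y)$ with $|v|\le M_1$ and $|r(y)|\le M_2|y-x|^2/2$. This is the class of Fan (1993) with a bound on the slope. Define
$$R(P)=\frac1n\sum_{i=1}^n\Big\{\Big(M_1|b_i|+\frac{M_2}2s_i\Big)^2+\sum_jp_{ij}^2\,\sigma^2(X_j)\Big\}. \tag{2.2}$$
The $i$th term is the maximal mean squared error of $\widehat m(X_i)$ over $\mathcal C(X_i)$. This is true for $P\in\mathcal S_n$, and for all $P\in\mathcal L_n$ when the design points are distinct.

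Our estimator is the minimizer of $R$ over $\mathcal D_n$. It solves a strictly convex program. Like an optimal bandwidth, it depends on $M_1$, $M_2$ and $\sigma^2(\cdot)$, and we do not study their estimation.

## 3 Asymptotic Theory

The first result needs no regularity of the design.

**Theorem 1.** *Let $X_1,\dots,X_n$ be any points of the unit ball, with $\sigma^2(X_i)\le\bar\sigma^2$. Then, for a constant $C$ depending only on $d$,*
$$\min_{P\in\mathcal D_n}R(P)\le C\,(M_1^2+M_2^2+\bar\sigma^2)\,n^{-4/(d+4)} .$$

For exact constants, put $h=n^{-1/(d+4)}$ and assume the following.

- **B1.** The design lies in a compact convex set $\Omega$ with nonempty interior.
- **B2.** The function $\sigma^2$ and a probability density $g$ are continuous and positive on $\Omega$, and $g=0$ outside $\Omega$.
- **B3.** For each continuous $f$ with compact support,
$$\sup_{x\in\mathbb R^d}\Big|\frac1{nh^d}\sum_if\Big(\frac{X_i-x}h\Big)-\int f(u)\,g(x+hu)\,du\Big|\to0 .$$

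Condition B3 holds almost surely for a stationary, geometrically $\alpha$-mixing sequence with marginal density $g$. Indeed, the covariance of the summands at lag $l$ is $O(\min\{h^d,\alpha(l)\})$. The Bernstein inequality of Merlevède, Peligrad and Rio (2009, Theorem 2) then bounds the probability of a fixed deviation at a given $x$ by $\exp(-c\,nh^d/\log^2n)$. For Lipschitz $f$, a polynomial grid in $x$ and the Borel-Cantelli lemma give B3. General $f$ follow by approximation.

Let $\omega_d$ be the volume of the unit ball, and set
$$\kappa_d=\frac{d+2}{d+4}\Big(\frac{d+2}{\omega_d}\Big)^{2/(d+2)},\qquad k(x)=\kappa_d\Big\{\frac{\sigma^2(x)}{g(x)}\Big\}^{2/(d+2)} .$$
Write $T_\varphi(x,y)=\varphi(y)-\varphi(x)-\nabla\varphi(x)\cdot(y-x)$. Call a pair $\varphi\in C^2(\mathbb R^d)$, $\lambda\in C(\Omega)$ *feasible* if, for all $x,y\in\Omega$,
$$|\nabla\varphi(x)|\le M_1\lambda(x),\qquad 2T_\varphi(x,y)+M_2\lambda(x)|y-x|^2\ge0 . \tag{3.1}$$
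Let $V$ be the supremum, over feasible pairs, of
$$\Phi(\varphi,\lambda)=\int_\Omega\big\{k\,\det(D^2\varphi+M_2\lambda I)^{1/(d+2)}-\lambda^2\big\}\,g\,dx . \tag{3.2}$$
Under the restriction $\varphi=0$, the maximizer and the maximum are
$$\lambda_0=\Big\{\frac{d\,k\,M_2^{d/(d+2)}}{2(d+2)}\Big\}^{(d+2)/(d+4)},\qquad V_0=\frac{d+4}d\int\lambda_0^2\,g\,dx .$$

**Theorem 2.** *Under Conditions B1-B3, as $n\to\infty$,*
$$n^{4/(d+4)}\min_{P\in\mathcal D_n}R(P)\to V. \tag{3.3}$$
*With $\mathcal L_n$ or $\mathcal S_n$ in place of $\mathcal D_n$, the limit is $V_0$. Moreover, $V_0<V<\infty$.*

The number $V_0$ is the integrated constant of local linear fitting with the Epanechnikov kernel and the best local bandwidth. So probability weights are fully efficient, and doubly stochastic weights never are. The function $\varphi$ in (3.2) is the multiplier of the column constraints.

The contrast is sharpest when $M_2=0$, so that $m$ is affine. Ordinary least squares has unit row and column sums and risk $O(1/n)$. Probability weights achieve $o(n^{-4/(d+4)})$, because $V_0=0$. Yet $V>0$. In this case $\varphi$ is convex on $\Omega$, and the first term of (3.2) is a weighted affine surface area of its graph. We can then solve the problem explicitly for a class of designs. Put
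$$Z_d=\frac{\pi^{d/2}\,\Gamma(d/2+2)}{\Gamma(d+2)},\qquad C_d=\frac{d+4}{d+2}\Big\{\Big(\frac{d+1}{d+4}\Big)^{d+2}\frac{(d+2)^2Z_d}{\omega_d^2}\Big\}^{2/(d+4)} .$$

**Theorem 3.** *Assume B1-B3, $M_2=0$, and that $\sigma^4/g$ equals a constant $S$ on $\Omega$. Then*
$$V=C_d\,(S\,M_1^d)^{2/(d+4)} . \tag{3.4}$$
*Let $\theta^2=(d+2)V/(d+4)$. If $P_n\in\mathcal D_n$ and $h^{-4}R(P_n)\to V$, then the empirical distribution of the vectors $M_1b_i/(\theta h^2)$ converges, in quadratic Wasserstein distance, to the law with density $Z_d^{-1}(1+|y|^2)^{-(d+2)}$.*

For a uniform design and constant variance, $S=\sigma^4\,\mathrm{vol}(\Omega)$. A ball and a long thin simplex of equal volume therefore have the same constant. The first two values are
$$C_1=\tfrac53(27\pi/500)^{2/5}\approx0.820,\qquad C_2=\tfrac32(3\pi)^{-1/3}\approx0.710 .$$
The phenomenon does not come from maximizing separately at each design point.

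**Corollary.** *Under the conditions of Theorem 3, for $M>0$,*
$$\min_{P\in\mathcal D_n}\ \sup_{m\ \mathrm{affine},\ |\nabla m|\le M}\ \frac1n\sum_iE\{\widehat m(X_i)-m(X_i)\}^2\ \sim\ C_d\Big(\frac{S\,M^d}{d^{d/2}\,n^2}\Big)^{2/(d+4)} .$$

Finally, take $d=1$, the uniform design on $[0,1]$, constant variance and $M_2>0$. Then $V_0\approx0.436\,M_2^{2/5}\sigma^{8/5}$, and $V$ is at least the value (3.4). On the sample size scale used by Cai (2001), the asymptotic minimax efficiency of the best doubly stochastic smoother therefore satisfies
$$(V_0/V)^{5/4}\le0.455\,(M_2/M_1)^{1/2}.$$
It is arbitrarily small for classes of steep, nearly straight curves.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change between occurrences. We use (2.2) for all nonnegative matrices. On these, $R^{1/2}$ is subadditive.

Condition B3 has three consequences that we use freely. It holds uniformly over bounded equicontinuous families of $f$ with a common compact support. The empirical distribution of the design converges weakly to $g$. Also, let $K$ be a continuous symmetric density with compact support, and fix $\delta>0$. The local linear weights with bandwidth $\delta h$ then satisfy
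$$q_i(x)=\frac{1+o(1)}{n\,g(x)\,(\delta h)^d}\,K\Big(\frac{X_i-x}{\delta h}\Big),\qquad\sum_iq_i(x)=1,\qquad\sum_iq_i(x)X_i=x. \tag{A.1}$$
The $o(1)$ is uniform in $i$, in $x$ on compact subsets of the interior of $\Omega$, and in $\delta$ on compact subsets of $(0,\infty)$. In particular, these weights are eventually nonnegative.

**Lemma 1.** *Let $x_1,\dots,x_n$ lie in the unit ball, and let $z_i=(x_i,|x_i|^2)$. Let $w_i\in[0,1]$ and $W=\sum w_i$. There is a nonnegative matrix $(F_{ij})$ whose $i$th row and $i$th column both sum to $w_i$, such that*
$$\sum_i\Big\{\Big|\sum_jF_{ij}(z_j-z_i)\Big|^2+\sum_jF_{ij}^2\Big\}\le C\,W^{d/(d+4)},$$
*where $C$ depends only on $d$.*

**Proof.** Discard the indices with $w_i=0$, and write $F_{ij}=w_ip_{ij}$. Since $w_i^2\le w_i$, it is enough to bound the minimum of
$$\sum_iw_i\Big\{\Big|\sum_jp_{ij}z_j-z_i\Big|^2+\sum_jp_{ij}^2\Big\}$$
over stochastic matrices with $\sum_iw_ip_{ij}=w_j$ for all $j$. By the minimax theorem this minimum equals $\sup_{\varphi\in\mathbb R^n}\sum_iw_ie_i$, where
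$$e_i=U(z_i)-\varphi_i,\qquad U(z)=\min_p\Big\{\Big|\sum_jp_jz_j-z\Big|^2+\sum_jp_j^2+\sum_jp_j\varphi_j\Big\},$$
and $p$ ranges over probability vectors.

Fix $\varphi$. A point mass $p$ shows that $e_i\le1$. The function $U$ is convex, with gradient $2(z-\sum p_jz_j)$ at the minimizing $p$. Hence $y_i=\nabla U(z_i)$ satisfies $|y_i|\le2\sqrt5$.

Let $E$ be a nonempty set of indices, and let bars denote averages over $E$. Taking $p$ uniform on $E$ gives $U(z)\le|z-\bar z|^2+1/|E|+\bar\varphi$. Convexity gives $U(z)\ge U(z_i)+y_i\cdot(z-z_i)$. Average the latter over $E$ and take $z=\bar z+\bar y/2$. This yields
$$\bar e\le\frac1{|E|}+\frac1{2|E|^2}\sum_{i,j\in E}(y_i-y_j)\cdot(z_i-z_j)-\frac{|\bar y|^2}4. \tag{A.2}$$

To control the middle term we adapt the parametrization of monotone sets by Minty (1962). A similar device underlies the polytope approximation of Dudley (1974). Write $y_i=(y_i',y_i'')\in\mathbb R^d\times\mathbb R$. For indices with $|y_i|\le L$ put
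$$\xi_i=(y_i'+2y_i''x_i)/L+3x_i,$$
a point of the ball of radius 6 in $\mathbb R^d$. For two such indices,
$$(y_i-y_j)\cdot(z_i-z_j)=L(\xi_i-\xi_j)\cdot(x_i-x_j)-(3L+y_i''+y_j'')|x_i-x_j|^2\le\frac L4|\xi_i-\xi_j|^2. \tag{A.3}$$

Fix $0<t\le1/2$. Divide the indices into shells. The first is $|y_i|\le L$ with $L=\sqrt t$. The others are $L/2<|y_i|\le L$ with $L=2^l\sqrt t$, $l\ge1$. Nonempty shells have $L\le9$. Split each shell into at most $CL^{-d/2}$ groups, within which $|\xi_i-\xi_j|\le\sqrt L/4$ and $|y_i-y_j|\le L/4$.

For $E$ inside one group, (A.3) bounds the middle term of (A.2) by $L^2/64$. In the first shell this is less than $t$. In the others it is at most $|\bar y|^2/4$, because $|\bar y|\ge L/4$. So $\bar e\le1/|E|+t$, and each group contains fewer than $1/t$ indices with $e_i>2t$. Summing over groups and shells,
$$\#\{i:e_i>2t\}\le C\,t^{-1-d/4}.$$
This also holds for $t>1/2$, since $e_i\le 1$. Therefore
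$$\sum_iw_ie_i\le2\int_0^\infty\min\{W,\,Ct^{-1-d/4}\}\,dt\le C\,W^{d/(d+4)}.\qquad\square$$

**Proof of Theorem 1.** For a nonnegative matrix, $s_i=\sum_jp_{ij}(|X_j|^2-|X_i|^2)-2X_i\cdot b_i$. Hence both $|b_i|$ and $s_i$ are at most $3|\sum_jp_{ij}(z_j-z_i)|$. Apply Lemma 1 with all $w_i=1$. $\square$

Under B1 and B2, the same argument after rescaling shows the following. For any $w_i\in[0,1]$ there is a nonnegative matrix $F$ with row and column sums $w_i$ and
$$R(F)\le C\,h^4\Big(\frac1n\sum_iw_i\Big)^{d/(d+4)}, \tag{A.4}$$
where $C$ depends only on $d$, $\Omega$, $M_1$, $M_2$ and $\max\sigma^2$. From now on B1-B3 are in force.

**Lemma 2.** *We have $\liminf h^{-4}\min_{\mathcal D_n}R\ge V$ and $\liminf h^{-4}\min_{\mathcal L_n}R\ge V_0$. If $M_2=0$ and $\varphi\in C^2(\mathbb R^d)$ has positive definite Hessian on $\Omega$, then, uniformly in $P\in\mathcal D_n$,*
$$h^{-4}R(P)\ge\Phi\Big(\varphi,\frac{|\nabla\varphi|}{M_1}\Big)+\frac1n\sum_i\Big|\frac{M_1b_i}{h^2}+\frac{\nabla\varphi(X_i)}{M_1}\Big|^2-o(1). \tag{A.5}$$

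**Proof.** Let $(\varphi,\lambda)$ be feasible. Put $D_x(y)=2T_\varphi(x,y)+M_2\lambda(x)|y-x|^2$ and $H=D^2\varphi+M_2\lambda I$. Passing to $(\varphi+\eta|x|^2,\lambda+C\eta)$ preserves feasibility and lowers $\Phi$ by at most $O(\eta)$. So we may assume that $D_x(y)\ge c|y-x|^2$.

For $P\in\mathcal D_n$, the quantities $2h^2\sum_jp_{ij}\{\varphi(X_j)-\varphi(X_i)\}$ sum to zero over $i$. Add them to the corresponding terms of (2.2). Write $x=X_i$ and $B_i=M_1|b_i|+M_2s_i/2$. By (3.1) and $B_i^2\ge2h^2\lambda(x)B_i-h^4\lambda^2(x)$, the modified $i$th term is at least
$$-h^4\lambda^2(x)+\sum_j\{h^2p_{ij}D_x(X_j)+p_{ij}^2\sigma^2(X_j)\}.$$
Use $\sum_jp_{ij}=1$ and minimize over each $p_{ij}\ge0$ separately. For any $t\ge0$, the last sum is at least
$$h^4t-h^8\sum_j\frac{\{t-h^{-2}D_x(X_j)\}_+^2}{4\sigma^2(X_j)}\ \ge\ h^4\Big[t-\frac{g(x)}{4\sigma^2(x)}\int\{t-u^TH(x)u\}_+^2\,du-o(1)\Big].$$
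Here we used B3, the identity $nh^d=h^{-4}$, and the fact that only points with $|X_j-x|\le Ch$ contribute. The bound is uniform for $x\in\Omega$ and bounded $t$, since the boundary can only reduce the subtracted term.

The integral equals $8\omega_d\,t^{2+d/2}(\det H)^{-1/2}/\{(d+2)(d+4)\}$. Choose $t^{(d+2)/2}=(d+2)\sigma^2(\det H)^{1/2}/(\omega_dg)$. The bracket becomes $k(\det H)^{1/(d+2)}-o(1)$. Averaging over $i$ proves the first claim.

If $M_2>0$, the same argument with $\varphi=0$ and $\lambda=\lambda_0$ needs no column constraint. It also allows signed weights, with $|p_{ij}|D_x$ in place of $p_{ij}D_x$. This gives the second claim, which is trivial if $M_2=0$.

For (A.5), replace the inequality for $B_i^2$ by the identity
$$M_1^2|b_i|^2+2h^2\nabla\varphi\cdot b_i=|M_1b_i+h^2\nabla\varphi/M_1|^2-h^4|\nabla\varphi|^2/M_1^2.\qquad\square$$

Lemma 2 and (A.4) show that $V<\infty$. The upper bound has three stages. We first obtain a continuous model of the optimal matrix, with mass $\rho$, drift $\beta$, local covariance $A$ and long jumps $J$. We then discretize it. Finally, (A.4) supplies the small mass that is missing, including the mass near the boundary.

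Let $c_d=2(d+2)/\{\omega_d(d+4)^{1+d/2}\}$. This is $\int K^2$ for the spherical Epanechnikov kernel with identity covariance. The arithmetic-geometric mean inequality gives, for a matrix $a\succeq0$,
$$\sup_{H\succeq0}\{k(\det H)^{1/(d+2)}-\mathrm{tr}(aH)\}=\frac{c_d\,\sigma^2}{g\,(\det a)^{1/2}}. \tag{A.6}$$
Define
$$\mathcal I(\rho,\beta,A,\gamma)=\int_\Omega\frac{\{M_1|\beta|+M_2(\mathrm{tr}A+\gamma)/2\}^2}g\,dx+c_d\int_\Omega\frac{\sigma^2\rho^{2+d/2}}{g^2(\det A)^{1/2}}\,dx,$$
where the second integrand is zero if $\rho=0$. The function $\rho^{1+d/4}(\det A)^{-1/4}$ is convex and positively homogeneous of degree one, because $(\det A)^{1/d}$ is concave. Hence both integrands are convex, and $\mathcal I^{1/2}$ is subadditive.

**Lemma 3.** *For $0<\tau<1/2$ there exist*

- *a convex body $\Omega'$ in the interior of $\Omega$, and a smooth function $\chi\ge0$ supported in the interior of $\Omega'$;*
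- *a smooth function $\rho_1>0$, a smooth positive definite matrix field $a$, and a smooth vector field $\beta$;*
- *a kernel $J(x,\cdot)$, the image of $j(x,z)\nu(dz)$ under $z\mapsto x+z$, where $\nu$ is finite and $j\ge0$ is bounded and Lipschitz in $x$, uniformly in $z$;*

*such that the following hold with $\rho=\chi^2\rho_1$, $A=\rho a$ and $\gamma(x)=\int|y-x|^2J(x,dy)$.*

*(i) $\rho\le(1-\tau/4)g$ and $\int\rho\ge1-2\tau$.*

*(ii) The field $\beta-\frac12\mathrm{div}A$ and both marginals of $J(x,dy)\,dx$ have compact support in the interior of $\{\chi=1\}$.*

*(iii) $\mathcal I(\rho,\beta,A,\gamma)\le V+\tau$.*

*(iv) For every $\varphi\in C^2(\mathbb R^d)$,*
$$\int\Big\{\beta\cdot\nabla\varphi+\tfrac12\mathrm{tr}(A\,D^2\varphi)+\int T_\varphi(x,y)\,J(x,dy)\Big\}dx=0 .$$

**Proof.** On the compact set $\mathcal E=\{(x,e,r):|e|=1,\ r\ge0,\ x\in\Omega,\ x+re\in\Omega\}$ define
$$Q_\varphi(x,e,r)=2\int_0^1(1-s)\,e^TD^2\varphi(x+sre)\,e\,ds .$$
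This function is continuous, and it equals $2T_\varphi(x,x+re)/r^2$ for $r>0$. Thus $V$ is the supremum of the concave functional $\int\{k(\det H)^{1/(d+2)}-\lambda^2\}g$ over $\varphi$, $\lambda$ and continuous $H\succeq0$, subject to
$$|\nabla\varphi|\le M_1\lambda,\qquad D^2\varphi+M_2\lambda I-H\succeq0,\qquad Q_\varphi+M_2\lambda\ge0 .$$
These are cone constraints in spaces of continuous functions. They hold strictly for $\varphi=|x|^2$, $H=I$ and a large constant $\lambda$.

A concave program with finite value and a strictly feasible point has Lagrange multipliers (Luenberger, 1969, Section 8.3). By the Riesz theorem, they are finite measures: a scalar measure $\mu$ and a vector measure $\beta$ on $\Omega$ with $|\beta|\le\mu$, a matrix measure $A\succeq0$ on $\Omega$, and a measure $\Lambda\ge0$ on $\mathcal E$. For all $\varphi$, $\lambda$ and $H\succeq0$,
$$\begin{aligned}\int\{k(\det H)^{1/(d+2)}-\lambda^2\}g&+2M_1\int\lambda\,d\mu+2\int\nabla\varphi\cdot d\beta\\&+\int\mathrm{tr}\{(D^2\varphi+M_2\lambda I-H)\,dA\}+\int(Q_\varphi+M_2\lambda)\,d\Lambda\le V.\end{aligned}$$
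The part that is linear in $\varphi$ must vanish:
$$2\int\nabla\varphi\cdot d\beta+\int\mathrm{tr}(D^2\varphi\,dA)+\int Q_\varphi\,d\Lambda=0. \tag{A.7}$$

Let $\gamma$ be the $x$-marginal of $\Lambda$. Maximizing over $\lambda\ge0$ shows that $M_1|\beta|+M_2(\mathrm{tr}A+\gamma)/2$ has a square integrable density, and it produces at least the first term of $\mathcal I$. By Lusin's theorem we may use bounded Borel $H$, taken to vanish on a null set that carries the singular part of $A$. Maximizing over $H$, with (A.6) and monotone convergence, gives
$$\mathcal I(g,\beta,A,\gamma)\le V,$$
where $\det A$ refers to the absolutely continuous part. We now make three changes, each of which preserves (A.7).

*Contraction and smoothing.* Put the origin in the interior of $\Omega$ and take $\zeta<1$. Push the measures forward by $x\mapsto\zeta x$, $r\mapsto\zeta r$. Multiply $\beta$ by $\zeta$, and $A$ and $\Lambda$ by $\zeta^2$. Set $\rho(x)=(1-\tau)g(x/\zeta)$. Then convolve everything in $x$ with a smooth density of small support.

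The functions $g$ and $\sigma^2$ are uniformly continuous and positive on $\Omega$, and the singular part of $A$ can only increase the smoothed determinant. Jensen's inequality therefore gives $\mathcal I\le V+\tau/3$, if $\zeta$ is near 1 and the support is small enough. For such choices we also have $\rho\le(1-\tau/2)g$ and $\int\rho\ge1-2\tau$, and all supports are interior to $\Omega$. Given $(e,r)$, the measure $\Lambda$ now has a smooth density in $x$, with derivatives bounded uniformly in $(e,r)$.

*Short jumps.* Remove the part of $\Lambda$ on $\{r<r_0\}$. Add to $A$ the image of $2(1-s)ee^T\,ds\,d\Lambda$ on that part under the map to $x+sre$. The added density is smooth, and its trace differs from the removed part of $\gamma$ by $O(r_0)$, uniformly. The determinant does not decrease. So $\mathcal I\le V+2\tau/3$ for small $r_0$. Let $J(x,dy)\,dx$ be the image of the remaining $r^{-2}\Lambda$ under the map to $(x,x+re)$. Then (A.7) becomes (iv).

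*Nondegeneracy.* Choose $\Omega'$ and $\chi$ with $\chi=1$ near all the present supports. Add $\eta(\chi^2,\frac12\nabla\chi^2,\chi^2I)$ to $(\rho,\beta,A)$. This leaves $\beta-\frac12\mathrm{div}A$ unchanged and increases $\mathcal I^{1/2}$ by at most $O(\eta)$. In terms of the fields before this addition, take $\rho_1=\rho+\eta$ and $a=(A+\eta I)/\rho_1$. For small $\eta$, (i)-(iv) hold. $\square$

**Lemma 4.** *For the objects of Lemma 3 and large $n$, there are nonnegative matrices $P'$ with $\limsup h^{-4}R(P')\le V+2\tau$, whose $i$th row and $i$th column have the same sum $w_i$. Moreover, $w_i=\rho(X_i)/g(X_i)+o(1)$ uniformly in $i$.*

**Proof.** Choose a smooth radial density $K$ with compact support, identity covariance, $K(0)>0$ and $(V+\tau)\int K^2\le(V+3\tau/2)c_d$. Put $K_a(u)=(\det a)^{-1/2}K(a^{-1/2}u)$. Constants below may depend on $K$ and on the objects of Lemma 3, but not on $\delta$.

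*A measure with equal marginals.* With $\bar x=(x+y)/2$, define the symmetric density
$$F_0(x,y)=I(x,y\in\Omega')\,\{\chi^2(\bar x)+h^2\}\,\rho_1(\bar x)\,h^{-d}K_{a(\bar x)}\Big(\frac{y-x}h\Big).$$
Taylor expansion in $\bar x$ gives, uniformly in $x$,
$$\int F_0\,dy=\rho+O(h^2),\quad\int(y-x)F_0\,dy=\frac{h^2}2\mathrm{div}A+O(h^3),\quad\int|y-x|^2F_0\,dy=h^2\mathrm{tr}A+O(h^3).$$

Put $v(x)=\beta(x)-\frac12\mathrm{div}A(x)-\int(y-x)J(x,dy)$. By (iv),
$$\int v\cdot\nabla\varphi\,dx+\iint\{\varphi(y)-\varphi(x)\}J(x,dy)\,dx=0. \tag{A.8}$$
Let $\psi$ be a smooth symmetric density with small support, and let $\psi_h=h^{-d}\psi(\cdot/h)$. Set
$$F_1(x,y)=h^2\int\psi_h(x-z)\,v(z)\cdot\nabla_z\{\psi_h(y-z)\}\,dz .$$
Then $\int F_1\,dy=0$ and $\int(y-x)F_1\,dy=h^2\,v*\psi_h$. Also $|F_1|\le ChF_0$, by (ii) and $K(0)>0$.

Let $F_2$ be the average of $h^2J(x,dy)\,dx$ over simultaneous translations of $x$ and $y$, with law $\psi_h$. Applying (A.8) to $\varphi*\psi_h$ shows that $F_1+F_2$ has equal marginals. The same is then true of $F(x,dy)\,dx=F_0+F_1+F_2$. Its marginal density is $\rho_h=\rho+O(h^2)$, and
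$$\int(y-x)F(x,dy)=h^2\beta+O(h^3),\qquad\int|y-x|^2F(x,dy)=h^2(\mathrm{tr}A+\gamma)+O(h^3). \tag{A.9}$$

*A tilt.* For $x\in\Omega'$, let $\pi_x$ be the probability density proportional to $F_0(x,\cdot)$, with mean $y_x$ and covariance $\Sigma_x$. It is supported within distance $Ch$ of $x$. There $\chi(\bar x)+h$ is comparable to $\chi(x)+h$, because $\chi$ is Lipschitz. Since $\Omega'$ is a convex body, it follows that $\pi_x\ge ch^{-d}$ on some ball of radius $ch$. Hence $\Sigma_x\succeq ch^2I$. By (ii) we also have $\rho_h\le C\int F_0\,dy$. So the vector function $G(x,y)=\rho_h(x)\pi_x(y)\Sigma_x^{-1}(y-y_x)$ satisfies
$$\int G\,dy=0,\qquad\int y\,G^T\,dy=\rho_h(x)I,\qquad|G|\le CF_0/h. \tag{A.10}$$

*The matrix.* Take the weights $q_i$ of (A.1), with a small fixed $\delta$, and define
$$p'_{ij}=n\int_{\Omega'}q_i(x)\int_{\Omega'}q_j(y)\,\{F(x,dy)+(X_i-x)\cdot G(x,y)\,dy\}\,dx .$$
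If $q_i(x)\neq0$, the tilt is at most $C\delta F_0$ in absolute value. Hence $p'_{ij}\ge0$ for small $\delta$ and large $n$.

Summing over $j$ removes the tilt, because $\int G\,dy=0$. Summing over $i$ removes it as well, by the moment condition $\sum_iq_i(x)(X_i-x)=0$. Since $F$ has equal marginals, the $i$th row and column both sum to
$$w_i=n\int q_i\,\rho_h\,dx=\rho(X_i)/g(X_i)+o(1).$$

By (A.1), (A.10) and (A.9),
$$b_i=n\int q_i(x)\Big\{\int(y-X_i)F(x,dy)+\rho_h(x)(X_i-x)\Big\}dx=h^2\Big\{\frac{\beta(X_i)}{g(X_i)}+o(1)\Big\}.$$
When $q_i(x)q_j(y)\ne0$, we have $|X_j-X_i|^2\le(1+\delta)|y-x|^2+C\delta h^2$. So, for large $n$,
$$s_i\le h^2\Big\{\frac{\mathrm{tr}A(X_i)+\gamma(X_i)}{g(X_i)}+C\delta\Big\}.$$

It remains to bound the variance. The contribution of $F_2$ to row $i$ has total mass $O(h^2)$ and entries $O(\delta^{-d}h^6)$. Its sum of squares is therefore $o(h^4)$. The rest of $p'_{ij}$ vanishes unless $|X_j-X_i|\le Ch$, and for large $n$ it is at most
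$$\frac1{nh^d}\Big\{\frac{\rho(X_i)}{g^2(X_i)}K_{a(X_i)}\Big(\frac{X_j-X_i}h\Big)+C\delta\Big\}.$$
By B3, with all functions evaluated at $X_i$ on the right,
$$\sum_j(p'_{ij})^2\sigma^2(X_j)\le h^4\Big\{\frac{\sigma^2\rho^2\int K^2}{g^3(\det a)^{1/2}}+C\delta\Big\}.$$
Averaging over $i$ and using (iii) gives $\limsup h^{-4}R(P')\le V+3\tau/2+C\delta$. Take $\delta$ small. $\square$

**Proof of Theorem 2.** Let $P'$ be as in Lemma 4. By (i), for large $n$ we have $w_i\le1$ and $\sum_i(1-w_i)\le3\tau n$. Let $P''$ be the matrix given by (A.4) for the weights $1-w_i$. Then $P'+P''\in\mathcal D_n$, and
$$\limsup\,\{h^{-4}R(P'+P'')\}^{1/2}\le(V+2\tau)^{1/2}+C\tau^{d/(2d+8)},$$
where $C$ does not depend on $\tau$. Letting $\tau\to0$ and using Lemma 2 proves (3.3).

Next let $M_2>0$. At design points farther than $\tau$ from the boundary, use the weights (A.1) with the Epanechnikov kernel, scaled to have covariance $2h^2\lambda_0(X_i)I/(dM_2)$. These rows have $b_i=0$, squared bias $h^4\{\lambda_0^2+o(1)\}$ and variance $h^4\{4\lambda_0^2/d+o(1)\}$. For the remaining rows use (A.4), with $w_i$ the indicator of those rows. Letting $\tau\to0$ gives $\limsup h^{-4}\min_{\mathcal S_n}R\le V_0$. This extends to $M_2=0$, because $R$ increases with $M_2$ and $V_0\to0$ as $M_2\to0$. Lemma 2 gives the matching lower bound for $\mathcal L_n\supset\mathcal S_n$.

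Finally, if $M_2>0$ and $\eta>0$ is small, the pair $(\eta|x|^2,\lambda_0)$ is feasible and has a larger determinant than $(0,\lambda_0)$. If $M_2=0$, the pair $(\eta|x|^2,C\eta)$ is feasible and gives $\Phi\ge c\eta^{d/(d+2)}-C^2\eta^2>0$. In both cases $V>V_0$. $\square$

**Proof of Theorem 3.** We use the mass transport method for sharp inequalities; compare Cordero-Erausquin, Nazaret and Villani (2004). The Student law enters as the known extremal of a moment-entropy inequality (Lutwak, Yang and Zhang, 2007).

For the moment, define $\theta$ by
$$\theta^{d+4}=\Big(\frac{d+1}{d+4}\Big)^{d+2}\frac{(d+2)^2Z_d}{\omega_d^2}\,S\,M_1^d .$$
Then (3.4) says that $V=(d+4)\theta^2/(d+2)$. Let
$$f(y)=Z_d^{-1}(M_1\theta)^{-d}\Big(1+\frac{|y|^2}{M_1^2\theta^2}\Big)^{-(d+2)},\qquad N(y)=\kappa_d\{S/f(y)\}^{1/(d+2)} .$$
The function $f$ is a probability density, and direct calculation gives
$$N(y)=\frac{d+2}{d+1}\Big(\theta^2+\frac{|y|^2}{M_1^2}\Big),\qquad\int\frac{|y|^2}{M_1^2}f\,dy=\frac{d\,\theta^2}{d+2},\qquad\int Nf\,dy=2\theta^2. \tag{A.11}$$

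Let $(\varphi,\lambda)$ be feasible. Then $\varphi$ is convex on $\Omega$ and $\lambda\ge|\nabla\varphi|/M_1$. Put $\Delta=\det D^2\varphi$. By concavity of the root,
$$k\Delta^{1/(d+2)}=N(\nabla\varphi)\Big\{\frac{f(\nabla\varphi)\Delta}g\Big\}^{1/(d+2)}\le\theta^2+\frac{|\nabla\varphi|^2}{M_1^2}+\frac{(Nf)(\nabla\varphi)\,\Delta}{(d+2)\,g}.$$
In the interior of $\Omega$, the map $\nabla\varphi$ is injective on $\{\Delta>0\}$. Integrating against $g$ and changing variables gives $\Phi\le\theta^2+2\theta^2/(d+2)$. This is the upper bound in (3.4).

For the lower bound, let $f_r$ be $f$ conditioned on the ball of radius $r$. By Brenier (1991), some convex function $\varphi_r$ has a gradient that carries $g$ to $f_r$. We may take it to be $r$-Lipschitz on $\mathbb R^d$. By McCann (1997), $f_r(\nabla\varphi_r)\det D^2\varphi_r=g$ almost everywhere on $\Omega$, where $D^2\varphi_r$ is the absolutely continuous part of the Hessian.

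Mollify $\varphi_r$, add a vanishing multiple of $|x|^2$, and take $\lambda=|\nabla\varphi|/M_1$ for the resulting $\varphi$. The gradients converge boundedly almost everywhere. By Fatou's lemma, the lower limit of $\Phi$ is at least
$$\kappa_dS^{1/(d+2)}\int f_r^{(d+1)/(d+2)}\,dy-\int\frac{|y|^2}{M_1^2}f_r\,dy .$$
As $r\to\infty$, (A.11) shows that this tends to $2\theta^2-d\theta^2/(d+2)=(d+4)\theta^2/(d+2)$. This proves (3.4).

The construction also gives, for each $\eta>0$, a smooth $\varphi$ with positive definite Hessian and two further properties. First, $\Phi(\varphi,|\nabla\varphi|/M_1)\ge V-\eta$. Second, the image of $g$ under $\nabla\varphi$ is within $\eta$ of $f$ in quadratic Wasserstein distance. For an asymptotically optimal sequence $P_n$, (A.5) yields
$$\limsup\frac1n\sum_i\Big|\frac{M_1b_i}{h^2}+\frac{\nabla\varphi(X_i)}{M_1}\Big|^2\le\eta .$$
Since $f$ is symmetric and $\eta$ is arbitrary, the second assertion follows. $\square$

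**Proof of the Corollary.** The maximal squared bias is $M^2$ times the largest eigenvalue of $n^{-1}\sum_ib_ib_i^T$. This is at least $M^2/d$ times the trace. So the risk in the Corollary is at least $R(P)$, computed with $M_1=M/\sqrt d$ and $M_2=0$. For the minimizers of this $R$, Theorem 3 shows that $h^{-4}n^{-1}\sum_ib_ib_i^T$ converges to a multiple of the identity. For these matrices the two risks therefore differ by $o(h^4)$, and (3.4) gives the result. $\square$
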